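# Orchestration of Expert Policies with Biased Advantages: A Proof from One State and One Expert

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision rules for online matching can be learned by mixing a few expert policies with state-dependent weights. Mignacco, Jonckheere and Stoltz (2025) proved that a no-regret update of these weights, run on biased advantage estimates, performs almost as well as the best mixture. Their proof rests on discounted visitation distributions and the performance difference lemma. We prove their main theorem, with the same hypotheses and constants, without either tool. The proof is a single chain of inequalities, written at one state and for one expert, and it uses only the Bellman equation and the hypotheses. The same choice, made for an exponential moment, gives their high-probability bound for $\delta\le e^{-1/2}$. The original argument does not reach the stated bound for larger $\delta$, and we settle that case with an elementary martingale inequality.

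## 1. Introduction

Online matching systems, such as marketplaces and organ exchanges, are often run by simple rules: serve the longest queue, or make the most valuable match available. Each rule works well in some states and poorly in others. Orchestration treats the rules as experts and learns how much weight to give each of them in each state.

The theory goes back to Even-Dar et al. (2009), who placed a no-regret learner at every state of a Markov decision process (MDP). Shani et al. (2020) gave a short form of this reduction for exponential weights; see also Agarwal et al. (2021). Jonckheere et al. (2025) extended it to arbitrary no-regret strategies run on advantage functions. Mignacco et al. (2025) treated biased advantage estimates in discounted MDPs, and we reprove their guarantees.

The standard analysis writes the loss in value as an average of advantages over all the states that the comparison policy visits. This is the performance difference lemma of Kakade and Langford (2002). The exact formula is more than the theorem needs, because the hypotheses give the same bound at every state. It is enough to examine the state where the expected loss is largest.

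### Contributions

**A direct proof of the main theorem.** We prove the bound in expectation (Theorem 1) by choosing a worst state and, at that state, an expert whose advantage under the comparison policy is nonnegative. The proof is one display, equation (7). It has no auxiliary lemma, infinite series or matrix inverse.

**The high-probability companion.** We also prove Theorem 2 of Mignacco et al. (2025), in two parts.

- Choosing the worst state for an exponential moment gives the deviation term $\sqrt{2\ln(1/\delta)}$, which is the term their proof obtains. No visitation distribution or union bound is needed.
- Their statement has $2\ln(1/\delta)$ instead, which is smaller when $\delta>e^{-1/2}$. We show that the statement is nevertheless true in this range. Lemma 1 serves only this purpose.

**Organization of the paper.** Section 2 fixes the model. Section 3 states the results and compares the proofs with earlier ones, and Section 4 concludes. The proofs are in Appendices A and B.

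## 2. Mixtures of expert policies: setting and objective

Consider an MDP with a finite state space $\mathcal S$, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$.

Let $\Pi=\{\pi_1,\dots,\pi_K\}$ be a set of stationary expert policies. When the action at state $s$ is drawn from $\pi_k$, write $r(s,k)$ for the mean reward and $P(\cdot\mid s,k)$ for the law of the next state. For $f:\mathcal S\to\mathbb R$, set
$$
P_kf(s)=\sum_{s'\in\mathcal S}P(s'\mid s,k)\,f(s').
$$

A family $q$ of probability vectors $q(\cdot\mid s)$ on $[K]=\{1,\dots,K\}$ defines the mixture policy $q\Pi(\cdot\mid s)=\sum_k q(k\mid s)\,\pi_k(\cdot\mid s)$. Let $V_q(s)\in[0,H]$ be its expected discounted reward from $s$. The advantage of expert $k$ is
$$
A_q(s,k)=r(s,k)+\gamma P_kV_q(s)-V_q(s), \tag{1}
$$
and the Bellman equation for $V_q$ reads
$$
\sum_{k\in[K]}q(k\mid s)\,A_q(s,k)=0. \tag{2}
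$$

**Objective.** The learner produces weights $q_1,q_2,\dots$ and wants the average of $V_{q_1},\dots,V_{q_T}$ to be close to $V_{q^\star}$, where $q^\star$ gives the best mixture. We never use the optimality of $q^\star$, so it may be any nonrandom family of weights.

## 3. Learning Strategies and Their Guarantees

### 3.1. Strategies with an Adversarial Regret Bound

A sequential strategy $\varphi$ maps past gain vectors $g_1,\dots,g_{t-1}\in\mathbb R^K$ to a probability vector $w_t$ on $[K]$. Potential-based strategies start from uniform weights and take $w_t(k)$ proportional to $\varphi_t\big(\sum_{h<t}g_h(k)\big)$, for a polynomial or exponential potential $\varphi_t$.

We say that $\varphi$ has *regret bound* $B_{T,K}$ if
$$
\max_{k\in[K]}\sum_{t=1}^T g_t(k)\le H\,B_{T,K} \tag{3}
$$
whenever $g_t\in[-H,H]^K$ and $\sum_k w_t(k)g_t(k)=0$ for every $t\le T$. For example, $\varphi_t(x)=e^{\eta x/H}$ has regret bound $(\ln K)/\eta+\eta T/2$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2, after rescaling).

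As in Mignacco et al. (2025), the regret bound is a hypothesis of the theorems. The factor $H$ is the normalization used in their Appendix A. Their main text displays the inequality without this factor. That reading is a stronger hypothesis, so it is covered too.

### 3.2. Orchestration with Estimated Advantages

In round $t$, the learner obtains an estimate $\widetilde A_t$ of $A_{q_t}$. At each state $s$, the weights $q_t(\cdot\mid s)$ are the output of $\varphi$ on the gains $\widetilde A_1(s,\cdot),\dots,\widetilde A_{t-1}(s,\cdot)$. Let $(\mathcal F_t)_{t\ge0}$ be the filtration of the estimation procedure, and write $\mathbb E_{t-1}=\mathbb E[\,\cdot\mid\mathcal F_{t-1}]$.

**Assumption 1.** Each $\widetilde A_t$ is $\mathcal F_t$-measurable. Almost surely, for all $t$, $s$ and $k$,
$$
|\widetilde A_t(s,k)|\le H,\qquad
\sum_{j\in[K]}q_t(j\mid s)\,\widetilde A_t(s,j)=0,\qquad
\big|\mathbb E_{t-1}[\widetilde A_t(s,k)]-A_{q_t}(s,k)\big|\le\epsilon .
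$$

The first two conditions make (3) applicable at every state. Thus the hypotheses give, almost surely and for all $s$ and $k$,
$$
A_{q_t}(s,k)\le\epsilon+\mathbb E_{t-1}[\widetilde A_t(s,k)]
\qquad\text{and}\qquad
\sum_{t=1}^T\widetilde A_t(s,k)\le H B_{T,K}. \tag{4}
$$

**Theorem 1** (bound in expectation; Mignacco et al., 2025, Theorem 1). *Suppose that $\varphi$ has regret bound $B_{T,K}$ and that Assumption 1 holds. Then, for every $s_0\in\mathcal S$ and $T\ge1$,*
$$
V_{q^\star}(s_0)-\frac1T\sum_{t=1}^T\mathbb E\big[V_{q_t}(s_0)\big]
\le\frac{\epsilon}{1-\gamma}+\frac{B_{T,K}}{(1-\gamma)^2\,T}.
$$

The proof is in Appendix A.1.

**Analysis in high probability.** The next statement contains Theorem 2 of Mignacco et al. (2025), which has $2\ln(1/\delta)$ in place of the minimum.

**Theorem 2** (bound in high probability). *Under the same hypotheses, fix $s_0\in\mathcal S$, $T\ge1$ and $\delta\in(0,1)$. With probability at least $1-\delta$,*
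$$
V_{q^\star}(s_0)-\frac1T\sum_{t=1}^T V_{q_t}(s_0)
\le\frac{\epsilon}{1-\gamma}+\frac{B_{T,K}}{(1-\gamma)^2\,T}
+\frac{\min\big\{\sqrt{2\ln(1/\delta)},\ 2\ln(1/\delta)\big\}}{(1-\gamma)^2\sqrt T}.
$$

The proof is in Appendix A.2.

**Remark 1.** Both theorems take Assumption 1 as a hypothesis. Mignacco et al. (2025) separately study whether temporal-difference estimates satisfy it. We neither use nor examine that part of their paper.

### 3.3. Low Confidence Levels via a Small-Deviation Bound

The Hoeffding–Azuma inequality gives the first entry of the minimum in Theorem 2. For $\delta>e^{-1/2}$ the second entry is smaller, and we use the following inequality instead.

**Lemma 1.** *Let $Y_1,\dots,Y_T$ be adapted to $(\mathcal F_t)$ with values in $[-1,1]$, and let $M=\sum_{t=1}^T(\mathbb E_{t-1}[Y_t]-Y_t)$. Then, for every $a>0$,*
$$
\mathbb P(M<a)\ge\frac{a}{\sqrt{a^2+4T}}.
$$

The proof is in Appendix B.

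**Related Work and Comparison.** The shortest earlier proof of Theorem 1 that we know is the one in Mignacco et al. (2025, Appendix A). It follows the pattern of Shani et al. (2020) and Jonckheere et al. (2025), and has four steps:

1. Construct the discounted visitation distribution of $q^\star\Pi$.
2. Invoke the performance difference lemma, whose proof sums along an infinite trajectory or inverts a matrix.
3. Apply that lemma in every round, and exchange the sums over rounds, states and experts.
4. Apply (4) at all pairs $(s,k)$ and average the results.

The bound of Ju and Lan (2024, Proposition 2.3) in terms of aggregated advantages is also derived by steps 1–3. Our proof replaces these steps by the inequality $P_kf\le\max f$, and it applies (4) at a single pair.

The ingredients are classical. Identity (5) below is the one-step relation whose iteration gives the performance difference lemma. Bounding a value gap by the largest Bellman residual is standard in dynamic programming (Williams and Baird, 1993; Puterman, 1994, Chapter 6). Our observation is that this argument can be applied once, to the expected time average of the value functions, and that the hypotheses then bound the residual directly.

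Related ideas have appeared in policy optimization. Johnson et al. (2023) analyze policy mirror descent without the performance difference lemma, and Nanda and Chen (2026) analyze natural policy gradient through Bellman operators. Both exploit improvement properties of their particular updates, which a general strategy run on noisy estimates need not have. Zhang et al. (2022) pass from per-state regrets to sup-norm value errors in finite-horizon Markov games with full information.

The proof of Lemma 1 uses a moment comparison of Paley–Zygmund type, as in Berger (1997). Kato (2019) gives exact tail bounds for martingales with bounded jumps, at integer multiples of the jump bound. We need arbitrarily small thresholds, so we prove the lemma directly, without claiming priority for it.

## 4. Conclusion

The guarantee in expectation for orchestration with biased advantages follows from the Bellman equation at one well-chosen state. Convexity carries the same argument to exponential moments. Together with Lemma 1, this establishes both regret theorems of Mignacco et al. (2025) over their full stated range of parameters.

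## Appendix A. Proofs of Theorems 1 and 2

**Preparation.** Subtracting two instances of definition (1) cancels the reward:
$$
(V_{q^\star}-V_{q_t})(s)-\gamma P_k(V_{q^\star}-V_{q_t})(s)=A_{q_t}(s,k)-A_{q^\star}(s,k). \tag{5}
$$
By (2), the advantages $A_{q^\star}(s,\cdot)$ average to zero. So for each state $s$ we can fix an expert $k_s$ with
$$
A_{q^\star}(s,k_s)\ge0. \tag{6}
$$

### A.1. Proof of Theorem 1 (analysis in expectation)

Let $s$ be a state that maximizes $D=V_{q^\star}-\frac1T\sum_{t=1}^T\mathbb E[V_{q_t}]$, and let $k=k_s$. Neither $s$ nor $k$ is random. Using in turn $P_kD(s)\le D(s)$, identity (5), and the inequalities (4) and (6), we get
$$
(1-\gamma)D(s)\le D(s)-\gamma P_kD(s)
=\frac1T\sum_{t=1}^T\mathbb E\big[A_{q_t}(s,k)\big]-A_{q^\star}(s,k)
\le\epsilon+\frac{HB_{T,K}}{T}. \tag{7}
$$
Since $D(s_0)\le D(s)$, dividing by $1-\gamma$ proves the theorem. ∎

### A.2. Proof of Theorem 2 (analysis in high probability)

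Put $L=\ln(1/\delta)$ and $Y_t(s)=\widetilde A_t(s,k_s)/H\in[-1,1]$. Define the bounded random variables
$$
M(s)=\sum_{t=1}^T\big(\mathbb E_{t-1}[Y_t(s)]-Y_t(s)\big),
\qquad
Z(s)=\frac1{H^2}\sum_{t=1}^T\big(V_{q^\star}(s)-V_{q_t}(s)\big)-\frac{T\epsilon}{H}-B_{T,K}.
$$
We must show that $Z(s_0)\le\sqrt T\min\{\sqrt{2L},2L\}$ with probability at least $1-\delta$.

By (4), $\sum_{t}A_{q_t}(s,k_s)\le T\epsilon+HB_{T,K}+HM(s)$. Sum (5) over $t$ with $k=k_s$, use this bound and (6), and divide by $H^2$. The constant terms cancel, leaving, almost surely and for every $s$,
$$
Z(s)\le(1-\gamma)M(s)+\gamma\sum_{s'}P(s'\mid s,k_s)\,Z(s'). \tag{8}
$$

**The case $L\ge1/2$.** Here the minimum is $\sqrt{2L}$. Let $\lambda=\sqrt{2L/T}$, and let $s$ maximize $m(s)=\mathbb E[e^{\lambda Z(s)}]$. The right side of (8) is a convex combination, and $x\mapsto e^{\lambda x}$ is increasing and convex. Therefore
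$$
m(s)\le(1-\gamma)\,\mathbb E\big[e^{\lambda M(s)}\big]+\gamma\,m(s),
$$
so $m(s_0)\le m(s)\le\mathbb E[e^{\lambda M(s)}]$.

Hoeffding's lemma (Hoeffding, 1963) states that $\mathbb E[e^{\lambda(\mathbb EY-Y)}]\le e^{\lambda^2/2}$ for any random variable $Y$ with values in $[-1,1]$. Applying it conditionally for $t=T,\dots,1$ gives $\mathbb E[e^{\lambda M(s)}]\le e^{\lambda^2T/2}=e^{L}$. By Markov's inequality,
$$
\mathbb P\big(Z(s_0)>\sqrt{2LT}\big)\le e^{-2L}\,m(s_0)\le e^{-L}=\delta .
$$

**The case $L<1/2$.** Here the minimum is $2L$. This is the case that the original proof does not cover, and it is the only place where we use a visitation distribution.

Let $\bar P$ be the stochastic matrix with entries $P(s'\mid s,k_s)$. Since $Z$ is bounded, iterating (8) gives
$$
Z(s_0)\le\sum_s\mu(s)M(s),
\qquad\text{where}\qquad
\mu=(1-\gamma)\sum_{n\ge0}\gamma^n\bar P^n(s_0,\cdot)
$$
is a nonrandom probability vector. Apply Lemma 1 to $Y_t=\sum_s\mu(s)Y_t(s)$, with $a=2L\sqrt T$. This yields
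$$
\mathbb P\big(Z(s_0)<2L\sqrt T\big)
\ge\frac{L}{\sqrt{1+L^2}}
\ge L-\frac{L^3}{2}
\ge L-\frac{L^2}{2}+\frac{L^3}{6}
\ge1-e^{-L}=1-\delta ,
$$
where the third inequality holds because $L\le3/4$. ∎

## Appendix B. Proof of Lemma 1: Small Deviations of a Martingale

Consider the martingale $X_t=a+\sum_{h\le t}(Y_h-\mathbb E_{h-1}[Y_h])$, so that $X_0=a$ and $X_T=a-M$. Write $x^+=\max\{x,0\}$. We first show that
$$
\mathbb E_{t-1}\big[(X_t^+)^3\big]\le(X_{t-1}^+)^3+4\,\mathbb E_{t-1}\big[X_t^+\big]. \tag{9}
$$

Write $X_t=\ell+U$, where $U=1+Y_t\in[0,2]$ and $\ell=X_{t-1}-\mathbb E_{t-1}[U]$ is $\mathcal F_{t-1}$-measurable.

On the event $\{\ell\le0\}$ we have $X_t^+\le2$. Hence $(X_t^+)^3\le4X_t^+$, which gives (9).

On the event $\{\ell>0\}$, both $X_t$ and $X_{t-1}$ are positive. The conditional variance of $U$ is at most $1$, and $U^3\le4U$. Expanding the cubes,
$$
\mathbb E_{t-1}[X_t^3]-X_{t-1}^3
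=3\ell\operatorname{Var}(U\mid\mathcal F_{t-1})+\mathbb E_{t-1}[U^3]-\big(\mathbb E_{t-1}[U]\big)^3
\le3\ell+4\,\mathbb E_{t-1}[U]\le4\,\mathbb E_{t-1}[X_t].
$$
This proves (9).

Let $b=\mathbb E[X_T^+]$ and $p=\mathbb P(X_T>0)=\mathbb P(M<a)$. By Jensen's inequality, $(X_t^+)$ is a submartingale, so $a\le\mathbb E[X_t^+]\le b$ for all $t\le T$. Taking expectations in (9) and summing over $t$ gives $\mathbb E[(X_T^+)^3]\le a^3+4Tb$. By Hölder's inequality,
$$
b^3\le p^2\,\mathbb E\big[(X_T^+)^3\big]\le p^2\,(a^3+4Tb).
$$
Dividing by $b^3$ and using $b\ge a$, we obtain $1\le p^2(1+4T/a^2)$, which is the claim. ∎
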